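# Tempo: A Worst-Case Optimal Synchronization Scheme for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning (HFL) places edge servers between the devices and the cloud, and its cost depends on how often each layer aggregates. The *Arena* scheme of Qi et al. learns separate frequencies for every edge and comes with a bound on the loss decrease in one cloud round. Under the same assumptions, we determine how many cloud rounds the best frequency policy needs on smooth non-convex losses. Our lower bound holds for all frequency sequences at once, so it covers learned and clairvoyant policies. An explicit scheme, *Tempo*, matches it up to a universal constant, apart from an additive term that occurs only at low noise and is independent of the initial loss gap. At the optimal sample complexity, the number of edges $M$ in the known bounds is replaced by $1/\sum_jp_j^2$, where $p_j$ is the fraction of devices under edge $j$. This can save a factor of order $M$ over every policy that gives all edges the same number of steps.

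## 1 Introduction

Federated learning [1] trains a shared model on data that stay on the devices. HFL [2] relieves the cloud by letting each edge server average its own cluster several times between two cloud aggregations. A synchronization scheme specifies how much work is done between aggregations in each layer.

Liu et al. [3] and Wang et al. [4] prove non-convex convergence bounds when all edges take the same number of steps per cloud round. Qi et al. [5] let a reinforcement learning agent choose different frequencies for every edge and round, and state a one-round bound for this setting. These results do not say how fast the best policy is.

Two difficulties arise. First, the existing analyses allow only $O(1/(\eta L))$ steps per round, where $\eta$ is the learning rate and $L$ is the smoothness constant. A policy need not respect this limit. Second, a lower bound must defeat all policies on one loss. These include policies that idle most edges while a few run to convergence in every round.

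Our contributions are the following.

- We correct the one-round bound of [5] and extend it to rounds longer than $1/(\eta L)$ (Theorem 1).
- We design *Tempo* and prove a matching lower bound for all policies (Theorems 2 and 3). The optimal number of rounds has leading term $\Theta(L\Delta/(\epsilon^2\Gamma\Lambda))$, with $\Gamma$ and $\Lambda$ given in (2). Device speeds and cluster sizes are arbitrary, provided no edge holds more than two thirds of the devices.
- We find the exact order of the round complexity under an order-optimal sample budget. We also show that edge-specific frequencies can gain a factor $\Theta(M)$ (Corollaries 1 and 2).

Section 2 gives the background, and Section 3 develops *Tempo*. Section 4 evaluates it against all other policies. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Background and Motivation

### 2.1 Hierarchical Federated Learning

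There are $M$ edges and $N$ devices. Edge $j$ serves $N_j$ devices and has weight $p_j=N_j/N$. We write $p(S)=\sum_{j\in S}p_j$.

In cloud round $k$, all devices start from $w(k)$. The devices of edge $j$ take $\gamma_1^j$ SGD steps with learning rate $\eta$, and the edge replaces their models by the average. After $\gamma_2^j$ such periods the edge holds $w_j^e$, and the cloud sets $w(k+1)=\sum_jp_jw_j^e$. Put
$$\tau_j=\gamma_1^j\gamma_2^j,\qquad \bar\tau=\sum_jp_j\tau_j,\qquad h=\eta L .$$

A *policy* chooses the frequencies before each round, using its observations and its own randomness, subject to $\tau_j\le a_j$. The positive integer $a_j$ models the speed of cluster $j$ and may be arbitrarily large. The policy outputs one of the cloud models, denoted $\hat w$.

An *instance* consists of an $L$-smooth loss $f$ in any dimension, a start with $f(w(0))-\inf f\le\Delta$, and stochastic gradients with variance bound $\sigma^2>0$ (see Section 3.4). A policy *succeeds* if $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ on every instance. Let $K^*$ be the least $K$ such that some policy succeeds within $K$ rounds.

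### 2.2 How Existing Bounds Treat the Frequencies

Theorem 1 of [5] bounds the expected change of the loss in one round by $-\frac\eta2\tilde\gamma_1\tilde\gamma_2\,\mathbb E\|\nabla f(w(k))\|^2$ plus multiples of $\sigma^2$. Here $\tilde\gamma_1,\tilde\gamma_2$ are the largest frequencies. This statement needs a correction. For an affine loss and $\sigma=0$, the change is exactly $-\eta\bar\tau\|\nabla f\|^2$, so the bound fails when $\bar\tau<\tilde\gamma_1\tilde\gamma_2/2$.

For common frequencies, the bounds of [3], [4], [5] contain a drift term of order at least $h^2\sigma^2M(\tau-1)/N$. The optimal sample complexity $\Theta(L\Delta\sigma^2/\epsilon^4)$ [7] is reached at $h\asymp N\epsilon^2/\sigma^2$. The drift term then forces $h(\tau-1)=O(1/M)$, and the guaranteed number of rounds is
$$O\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{M,\frac{\sigma^2}{N\epsilon^2}\Big\}\Big).\tag{1}$$
Large clusters have less noise and should be able to run longer. The bound (1) does not reflect this.

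## 3 Tempo Design

### 3.1 Profiling Module

*Tempo* assigns to each edge a noise level and a horizon,
$$\theta_j=\frac{h\sigma^2}{N_j\epsilon^2},\qquad T_j=\min\{ha_j,\ h+\ln(1+1/\theta_j)\}.$$
It summarizes the system by
$$\Gamma=\sum_jp_j\min\{T_j,1\},\qquad \Lambda=\min_{S\ne\emptyset}\ \max\Big\{\max_{j\in S}T_j,\ p(S)^{-2}\Big\}.\tag{2}$$
We have $\Gamma\le1\le\Lambda\le\max\{1,\max_jT_j\}$. Moreover,
$$p(\{j:T_j<\Lambda\})\le\Lambda^{-1/2},\tag{3}$$
since otherwise this set would give a smaller value in (2).

### 3.2 Workflows

**Step 1.** Set $\gamma_1^j=1$ and $\gamma_2^j=\lceil\min\{T_j,1\}/(20h)\rceil$. As in [5], we regard device-to-edge communication as cheap.

**Step 2.** Let $R=\lceil9\Delta/(\eta\bar\tau\epsilon^2)\rceil$. Following [10], draw $k$ uniformly from $\{0,\dots,R-1\}$.

**Step 3.** Run $k$ cloud rounds and output $w(k)$.

### 3.3 Enhancement

If $\Lambda\ge32$, longer rounds are possible. Let
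$$\tau=\lfloor\Lambda/(16h)\rfloor,\qquad R=\lceil16\Delta/(\eta\tau\epsilon^2)\rceil .$$
In a *long round*, all $\gamma_1^j=1$, the edges with $T_j\ge\Lambda$ take $\tau$ steps, and the others take one step.

Draw $k\in\{0,\dots,R-1\}$ and $t\in\{0,\dots,\tau-1\}$ uniformly and independently. Run $k$ long rounds, then $t$ rounds with all $\tau_j=1$, and output the last cloud model.

### 3.4 Convergence Analysis of Tempo

We use the two assumptions of [5].

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2.** Samples are independent across devices and steps. The stochastic gradient of each device at $w$ has mean $\nabla f(w)$ and variance at most $\sigma^2$.

Let $x_0=w(k)$, $g_t=\nabla f(x_t)$ and $x_{t+1}=x_t-\eta g_t$. In the next theorem, expectations are conditional on the past and on the chosen frequencies.

**Theorem 1.** *(a) Let $v_j=\gamma_1^j-1+\gamma_1^j(\gamma_2^j-1)/N_j$. If $h\tau_j\le1/4$ for all $j$, then*
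$$\mathbb Ef(w(k+1))-f(w(k))\le-\frac{\eta\bar\tau}3\|g_0\|^2+\frac{\eta\bar\tau h\sigma^2}N+2\eta h^2\sigma^2\sum_jp_j\tau_jv_j .$$

*(b) Let $h\le1/8$ and all $\gamma_1^j=1$. Suppose edges of total weight $\lambda$ take one step, while each other edge takes $\tau$ steps and has at least $N_0$ devices. If $h\tau\ge1$ and $\lambda^2h\tau\le1/16$, then*
$$\mathbb Ef(w(k+1))-f(w(k))\le-\frac\eta4\sum_{t<\tau}\|g_t\|^2+\frac{8\eta\sigma^2e^{2h\tau}}{N_0}.$$

*Proof.* **Part 1.** We use the standard drift argument [3], [8]. Let $w_{i,t}$ be the model of device $i$ after $t$ steps of the round. Let $d_j^2$ be the maximum of $\mathbb E\|w_{i,t}-x_0\|^2$ over the devices of edge $j$ and $t<\tau_j$.

Noise from completed edge periods is averaged over $N_j$ devices. The accumulated noise in $w_{i,t}$ therefore has variance at most $\eta^2\sigma^2v_j$. Minkowski's inequality gives $d_j\le\eta\tau_j(\|g_0\|+Ld_j)+\eta\sigma\sqrt{v_j}$, and so
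$$L^2d_j^2\le\tfrac29\|g_0\|^2+\tfrac{32}9h^2\sigma^2v_j .$$

Write $w(k+1)-x_0=-\eta(\bar\tau U+Z)$, where $U$ is the average of the $N\bar\tau$ exact gradients $\nabla f(w_{i,t})$. The noise satisfies $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le\bar\tau\sigma^2/N$. By smoothness, the expected change of the loss is at most
$$\frac{\eta\bar\tau}2\,\mathbb E\big[\|U-g_0\|^2-\|g_0\|^2-\|U\|^2\big]+\eta h\bar\tau^2\,\mathbb E\|U\|^2+\frac{\eta\bar\tau h\sigma^2}N .$$
The total coefficient of $\mathbb E\|U\|^2$ is negative. Also $\bar\tau\,\mathbb E\|U-g_0\|^2\le\sum_jp_j\tau_jL^2d_j^2$. This proves (a).

**Part 2.** As in [9], we compare with the gradient descent path. If $w_t$ is SGD with batch size $N'$ started at $x_0$, then
$$\mathbb E\|w_{t+1}-x_{t+1}\|^2\le(1+h)^2\,\mathbb E\|w_t-x_t\|^2+\eta^2\sigma^2/N'.$$
Hence
$$\mathbb E\|w_t-x_t\|^2\le\frac{\eta\sigma^2e^{2ht}}{2LN'}.\tag{4}$$
We have $w(k+1)=x_\tau+u$, where $u=\lambda(x_1-x_\tau)+Z$ and now $Z=\sum_jp_j(w_j^e-x_{\tau_j})$. Use independence for the one-step edges and (4) for the others. This gives
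$$\mathbb E\|Z\|^2\le\frac{2\eta^2\sigma^2}N+\frac{\eta\sigma^2e^{2h\tau}}{LN_0}.$$

Let $\Sigma=\eta\sum_{t<\tau}\|g_t\|^2$. Then $f(x_\tau)\le f(x_0)-\frac{15}{16}\Sigma$ and $\|x_1-x_\tau\|^2\le\eta\tau\Sigma$. Since $\|g_{t+1}\|\le(1+h)\|g_t\|$ and $h\tau\ge1$,
$$L\Sigma\ge\frac{1-(1+h)^{-2\tau}}{2+h}\|g_\tau\|^2\ge\frac13\|g_\tau\|^2 .$$
Smoothness at $x_\tau$ and Young's inequality yield
$$f(w(k+1))-f(x_0)\le-\tfrac{15}{16}\Sigma+\frac{\|g_\tau\|^2}{12L}+\tfrac72L\|u\|^2\le-\big(\tfrac{11}{16}-7\lambda^2h\tau\big)\Sigma+7L\|Z\|^2 .$$
Taking expectations proves (b). ∎

**Theorem 2.** *Let $h\le\min\{1/8,\,N\epsilon^2/(9\sigma^2)\}$. Tempo succeeds within $180L\Delta/(\epsilon^2\Gamma)$ rounds and uses at most $9N\Delta/(\eta\epsilon^2)$ stochastic gradients. If $\Lambda\ge32$, its enhancement succeeds within $512L\Delta/(\epsilon^2\Lambda)+\Lambda/(16h)$ rounds. Consequently,*
$$K^*\le\frac{5760\,L\Delta}{\epsilon^2\Gamma\Lambda}+\mathbf 1_{\{\Lambda\ge32\}}\frac{\Lambda}{16h}.\tag{5}$$

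*Proof.* Both schemes respect the caps, because $T_j\le ha_j$.

**Part 1.** In the basic scheme, $h\tau_j\le1/20+h\le1/4$ and $h\bar\tau\ge\Gamma/20$. If $\tau_j\ge2$, then $T_j>20h$, so $\frac{19}{20}T_j\le T_j-h\le1/\theta_j$. Thus every edge has $h(\tau_j-1)\theta_j\le1/19$, which gives $2h^2\sigma^2v_j\le\epsilon^2/9$. Summing Theorem 1(a) over $R$ rounds,
$$\tfrac13\mathbb E\|\nabla f(\hat w)\|^2\le\frac\Delta{\eta\bar\tau R}+\tfrac29\epsilon^2\le\tfrac13\epsilon^2 .$$
At most $R-1$ rounds are run, and each uses $N\bar\tau$ gradients.

**Part 2.** In the enhancement, $1\le\Lambda/32\le h\tau\le\Lambda/16$. By (3), Theorem 1(b) applies. An edge with $T_j\ge\Lambda$ has $\theta_j\le2e^{-\Lambda}$, so $\theta_je^{2h\tau}\le10^{-3}$. The noise term of a long round is therefore at most $0.008\,\eta\tau\epsilon^2$.

Sum over $R$ rounds. For the random pair $(k,t)$, the point $x_t$ on the path from $w(k)$ satisfies
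$$\mathbb E\|\nabla f(x_t)\|^2\le\frac{4\Delta}{\eta\tau R}+0.032\epsilon^2\le\epsilon^2/3 .$$
The last $t$ rounds are SGD with batch size $N$. By (4), $L^2\mathbb E\|\hat w-x_t\|^2\le10^{-3}\epsilon^2$. Hence $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$. ∎

## 4 Evaluation

Our evaluation is analytical, and its benchmark is the class of all policies.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $h\le1$, $\max_jp_j\le2/3$ and $L\Delta\ge C\epsilon^2$. Then there are an instance and an event of probability at least $1/2$ on which, simultaneously for all frequency sequences with $0\le\tau_j\le a_j$,*
$$\|\nabla f(w(k))\|\ge2\epsilon\qquad\text{for all }k\le\frac{c\,L\Delta}{\epsilon^2\Gamma\Lambda}.$$
*In particular, $K^*\ge cL\Delta/(\epsilon^2\Gamma\Lambda)$.*

The loss is a chain in which each component unlocks the next, an idea from [11]. An ordinary chain is not enough. One edge could run to its end in every round and drag the cloud model there. Our components are instead points of the plane that spiral outward. Averaging points that have turned through different angles moves them back inward.

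### 4.1 System Settings

We fix three sufficiently large universal constants in this order: an integer $D$, then $\ell$, then $\rho_0$. Put $c_1=1/(128\ell^2\rho_0^2)$ and $C_1=65\ell\rho_0^2$, so that $C_1c_1\le1$. We use two instances, each with a set $S$ of edges and a radius $\rho$.

- **Instance A** requires a set $S$ with $p(S)\ge1/2$ and $T_j\le c_1$ on $S$. It has $\rho=\rho_0$.
- **Instance B** has $\rho=\rho_0\sqrt\Lambda$. Its set $S$ satisfies $T_j\le\Lambda$ on $S$ and $1/(3\sqrt\Lambda)\le p(S)\le2/3$.

The set for B always exists. Take a minimizer in (2). If its weight exceeds $2/3$, pass to a subset of weight in $[1/3,2/3]$, which is possible because all $p_j\le2/3$.

**Cells.** A *cell* is a point $z\in\mathbb R^2$ with polar coordinates $(r,\vartheta)$ and *level* $s=(r-\rho)/D$. Choose smooth radial functions $W,V_0$ with outward speeds $u_0=-\partial_rW\in[-1,1]$ and $u_1=-\partial_rV_0\in[0,1]$. The speeds have derivatives bounded uniformly in $\rho$ and satisfy the following.

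- $u_0=0$ for $s\le0$, $u_0\le0$ for $s\le42$, and $u_0=-1$ for $1/4\le s\le42$.
- $u_1=0$ for $r\le\rho/6$, and $u_1\le1/\rho$ for $s\le0$.
- $u_1\ge1/\rho$ when $r\ge\rho/3$ and $s\le43$, and $u_1=1$ for $1\le s\le42$.
- $u_0=u_1$ for $s\ge43$. Their value is $1/50$ for $43\le s\le44.5$ and $0$ for $s\ge45$.

Let $b:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0.01,0.99]$ and to $0$ outside $[0.005,0.995]$. Put
$$m=2D,\qquad \omega=m/\rho^2,\qquad \psi=m\vartheta-r,\qquad V=V_0+4b(s-1)\cos\psi .$$
The *gate function* $G$ is smooth, radial and nondecreasing. It equals $0$ for $s\le44$ and $1$ for $s\ge44+1/D$.

**Coupling to the noise.** In instance A, $Q\ge0$ is smooth and radial, vanishes outside $2.1\le s\le42.9$, and has $\partial_rQ=2$ for $2.5\le s\le42$. The function $\chi$ is smooth and nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.

In instance B, put $\nu=e^{-\Lambda}/(4\ell\rho^2)$, $\delta=\sqrt\nu/4$, and
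$$Q=b(s-2)(3+\cos\psi),\qquad\chi(t)=9\int_t^\infty x\zeta(x)\,dx .$$
Here $\zeta$ is smooth with values in $[0,1]$, equals $1$ on $[2\delta,1]$, vanishes outside $[\delta,1.02]$, and has $|x\zeta'(x)|$ universally bounded. Thus $\chi\le5$ everywhere, $\chi\ge4$ on $[0,\delta]$, and $\chi\le1/4$ on $[1,\infty)$. Since $\ln(1/\delta)=\Lambda/2+\ln(8\sqrt\ell\rho)$, a large $\rho_0$ ensures, for all $\Lambda\ge1$,
$$\omega\big(D+\Lambda+\ln(3/\delta)\big)\le10^{-4}.\tag{6}$$

**The loss.** Subtract a constant from $V_0$ so that $V+5Q\le W$. Let $\Xi$ be smooth with $0\le\Xi'\le1$, equal to the identity on $[0,\max Q]$ and constant beyond $\max Q+1$. For cells $z_1,\dots,z_n$ and $y\in\mathbb R^d$, put $G_0=1$, $G_q=G(z_q)$, $P=\sum_qG_{q-1}Q(z_q)$, and
$$F=\sum_{q=1}^n\big[(1-G_{q-1})W(z_q)+G_{q-1}V(z_q)\big]+\chi(\|y\|)\,\Xi(P)+\tfrac12\|y\|^2 .$$
We start at $z_q=(\rho,0)$ for all $q$, and $y=0$.

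The functions $W,V,Q,G,\chi(\|\cdot\|)$ and their first two derivatives are bounded in terms of $D$ alone. Both sums over $q$ have block tridiagonal Hessians, so these Hessians are bounded independently of $n$. Since $P\ge0$, it follows that $\|\nabla P\|^2=O(P)$. Hence $\Xi(P)$ has bounded gradient and Hessian. Therefore $F$ is $\ell$-smooth for an $\ell$ depending only on $D$, and its initial gap is $O(n)$.

Note that
$$\nabla_yF=\mu y,\qquad\mu=1+\Xi(P)\chi'(\|y\|)/\|y\| .$$
The factor $\mu$ is bounded, with $\mu\ge1$ in A and $-35\le\mu\le1$ in B.

Finally, define
$$f(w)=\frac{4\epsilon^2\rho^2\ell}L\,F\Big(\frac{Lw}{2\epsilon\rho\ell}\Big),\qquad n=\Big\lfloor\frac{c_2L\Delta}{\epsilon^2\rho^2}\Big\rfloor .$$
Then $f$ is $L$-smooth and $\nabla f=2\epsilon\rho\nabla F$. Its gap is at most $\Delta$ for a small universal $c_2$.

HFL on $f$ is HFL on $F$ with learning rate $\alpha=h/\ell$. We work with $F$ and say that each step lasts *time* $\alpha$. We take $\ell$ so large that $\mu^2\le\ell/10$ and that one step moves each cell by at most $1$.

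**The noise.** We use orthogonal noise directions, as in [12]. A device of edge $j$ adds to $\nabla F$ a uniformly random signed coordinate vector of the $y$-space, multiplied by $\sqrt{N_j\nu_j/\alpha}$. Assumption 2 holds if $\nu_j\le\theta_j/(4\ell\rho^2)$.

- In A, take $\nu_j=\theta_j/(4\ell\rho^2)$ for all $j$.
- In B, take $\nu_j=\nu$ if $j\in S$ and $ha_j>\Lambda$, and $\nu_j=0$ otherwise. This is allowed, because those edges have $\theta_j\ge e^{-\Lambda}$.

Draw in advance a noise vector for every device, every round under consideration and each of the $a_j$ possible steps. For large $d$, all their coordinates are distinct with probability at least $1/2$. We work on this event, so the rest of the argument is deterministic.

### 4.2 Dynamics within a Cloud Round

Each new noise vector is orthogonal to all current models. By induction, the devices of an edge have the same cells and the same $\|y\|$. Their mean $\bar y$ is unchanged by edge aggregation, and one step gives
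$$\|\bar y^+\|^2=(1-\alpha\mu)^2\|\bar y\|^2+\alpha\nu_j,\qquad\|\bar y\|\le\|y\| .\tag{7}$$
In B, (7) preserves the bound $\|\bar y\|\le3$. Indeed, one step from below $2$ cannot pass $3$. If $\|\bar y\|\ge2$, then $\mu=1$ and the norm does not grow. Cloud averaging also preserves this bound.

A cell is *finished* if $s\ge43$. The gate of cell $q\geq2$ is *closed* if cell $q-1$ has $s\le44$, and *open* if it has $s\ge44+1/D$. The first gate is always open. An unfinished cell with an open gate is *active*. The *twist* of a cell is the change of its angle since the round began.

A cloud model is *admissible* if all cells have $r\ge\rho/3$ and $s\le46$, and there is an unfinished *leading* cell such that:

- all earlier cells are finished;
- all later cells, called *waiting*, have $s\le40$.

Lemmas 1–3 concern one edge during a round that starts from an admissible model.

**Lemma 1.** *Finished cells move only radially outward and keep $s\le46$. A gate passes from closed to open within time $51$ and then stays open. A waiting cell has zero twist and $s\le40$ until it becomes active. That happens no earlier than time $49D$, and at a level below $1$. While a cell $z$ is active, $\Xi(P)=Q(z)$ and the cell takes gradient steps on $V+\chi(\|y\|)Q$.*

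*Proof.* A finished cell $q$ has outward speed
$$u_1-\partial_rG(z_q)\cdot\big(V-W+\chi\,\Xi'(P)\,Q\big)(z_{q+1})\ \ge\ u_1,$$
where the second term is absent for $q=n$. This speed is $1/50$ on $43\le s\le44$, at least $1/50$ up to $s=44.5$, and zero for $s\ge45$. The first two claims follow.

The predecessor of a waiting cell starts unfinished, so it needs time at least $50(D-1)\ge49D$ to pass level $44$. Meanwhile the waiting cell follows $W$ and reaches $s\le1/4$. While its gate opens, it moves radially by at most $51$.

The finished cells therefore always form a prefix of the chain. Only the first unfinished cell contributes to $P$, so $P\le\max Q$. ∎

The *spiral zones* are $1\le s\le2$ in both instances, and also $2\le s\le3$ in B. Within a zone, we write $b$ for its bump. The amplitude of $\cos\psi$ is $\beta=4b$ in the first zone and $\beta=\chi(\|y\|)b$ in the second. Outside these zones, all motion is radial.

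**Lemma 2.** *Angular speeds are at most $6\omega$. An active cell leaves a spiral zone only outward and never returns. The twist it gains in the zone stays in $[-0.01,0.51]$. If it crosses the whole zone, with $\beta\ge4$ whenever $b=1$, it gains at least $0.48$.*

*Proof.* Let $B=\beta\sin\psi$, so $|B|\le5$. The negative gradient of an active cell has radial component $1-B+O(1/D)$ and tangential component $mB/r$. For large $D$ and $\rho_0$, one step gives
$$r^+-r=\alpha(1-B\pm0.1),\quad\vartheta^+-\vartheta=\alpha\omega(B\pm0.1),\quad\psi^+-\psi=\alpha(B-1\pm0.2),\tag{8}$$
where $\pm x$ denotes a number of absolute value at most $x$. A gate that is not open multiplies the tangential component by a factor in $[0,1]$. This proves the speed bound. Within distance $1$ of a zone boundary, an active cell moves radially outward, so it never crosses a boundary inward.

By (8), $\vartheta+\omega r$ increases. Any stretch inside the zone thus loses at most $\omega(D+1)\le0.001$ of twist.

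The phase $\psi$ changes by less than $1$ per step and decreases whenever $\sin\psi\le0$. It therefore never rises by more than $2\pi+1<8$. The twist gained is at most $(D+9)/m\le0.51$.

Where $\beta\ge4$, the phase increases whenever $\sin\psi\ge1/2$, so it never falls by more than $8$. A full crossing contains a stretch with $b=1$ on which $r$ grows by at least $0.98D-1$. The twist gained is then at least $(0.98D-9)/m-0.002\ge0.48$. ∎

**Lemma 3.** *(A) In instance A, an edge $j\in S$ has either stopped by time $C_1T_j$ or has $\|y\|\ge2$ from then on. Its waiting cells never exceed level $3$ after becoming active.*

*(B) In instance B, a waiting cell of an edge in $S$ always has twist at most $0.52$. A waiting cell that has become active and then passed level $3$ has twist in $[0.47,0.52]$ if $j\in S$, and in $[0.96,1.02]$ if $j\notin S$.*

*Proof.* **Part 1.** If $T_j=ha_j$, the edge stops by time $\alpha a_j\le T_j$. Otherwise $1/\theta_j\le e^{T_j}-1\le2T_j$, so
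$$\nu_j\ge\frac1{8\ell\rho_0^2T_j}\ge16\ell .$$
By (7), $\|\bar y^+\|^2\ge(1-\alpha\ell)\|\bar y\|^2+\alpha\nu_j$. Thus $\|\bar y\|^2$ gains at least $\alpha\nu_j/2$ per step until it reaches $4$, and it stays at least $4$. This takes time at most $\alpha+8/\nu_j\le C_1T_j\le1$.

For $2.5\le s\le42$, the outward speed of cell $q$ is
$$-(1-G_{q-1})+G_{q-1}\big(1-2\chi(\|y\|)\big).\tag{9}$$
It lies in $[-1,1]$ and equals $-1$ when $\|y\|\ge2$. Together with Lemma 1, this proves (A).

**Part 2.** By Lemmas 1 and 2, a waiting cell that has become active leaves the first zone with twist in $[0.48,0.51]$. There are three kinds of edges.

*Edges outside $S$.* These have no noise. Crossing the first zone takes time at least $0.08/\omega\ge\ln(3/\delta)$, and $\mu=1$ during this time. Afterwards $\|y\|\le\delta$, and this persists because $\mu=1$ for such $y$. Hence $\chi\ge4$, and crossing the second zone adds a twist in $[0.48,0.51]$.

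*Edges in $S$ with $ha_j\le\Lambda$.* Their twist is at most $6\omega\Lambda\le0.01$, so an active waiting cell never completes the first zone.

*The other edges in $S$.* Here $\|\bar y^+\|^2\ge(1-2\alpha)\|\bar y\|^2+\alpha\nu$, so $\|y\|\ge\|\bar y\|\ge2\delta$ from time $1$ on. Consider an active waiting cell in the second zone. If $\|y\|\le1$, then $1-\mu=9Q\ge18b$ and $\beta\le5b$. If $\|y\|>1$, then $\beta\le1/4$. In both cases
$$\beta\le\tfrac14+\tfrac13(1-\mu).$$
By (8), each step increases $r$ by at least $\alpha(0.9-\beta)$. By (7), it increases $\ln\|\bar y\|$ by at least $\ln(1-\alpha\mu)\ge-\alpha(\mu+0.1)$. Hence $r+\frac13\ln\|\bar y\|$ gains at least $\alpha/4$ per step.

The cell thus spends time at most $4(D+1+\ln(3/\delta))$ in the second zone. By (6), its twist changes there by at most $0.01$. ∎

### 4.3 Impact of Cloud Aggregation

**Lemma 4.** *After a round that starts from an admissible model, all cells of the cloud model have $r\ge\rho/3$ and $s\le46$. Finished cells remain finished, and waiting cells still have $s\le40$.*

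*Proof.* The claims on finished cells and on level $46$ follow from Lemma 1.

Consider an unfinished cell. While its gate opens, its twist changes by at most $306\omega\le0.01$. By Lemma 2, its final twist on each edge lies in $[-0.03,1.03]$. Cells move inward only where $s>0$. So a cell with zero twist keeps $r\ge\rho/3$, and a cell with nonzero twist has $r\ge\rho-1$. Since $\cos1.03>1/2$, its component along its initial direction is at least $\rho/3$ on every edge. The same holds for the average.

Now fix a waiting cell. Let $r_j,\vartheta_j$ be its final radius and twist on edge $j$. Let $\bar z$ be its cloud average and $\bar r=\sum_jp_jr_j\le2\rho$. Partition the edges into four classes.

- $\mathcal C_0$: the cell never became active. It has $\vartheta_j=0$ and level at most $40$.
- $\mathcal C_{\rm low}$: it became active and ends at level at most $3$.
- $\mathcal C_1$: it became active and ends above level $3$, with $\vartheta_j\in[0.47,0.52]$.
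- $\mathcal C_2$: it became active and ends above level $3$, with $\vartheta_j\in[0.96,1.02]$.

Lemmas 1–3 show that these classes are exhaustive. In A, the class $\mathcal C_2$ is empty and $\mathcal C_1$ avoids $S$. In B, we have $\mathcal C_1\subseteq S$. In both cases $p(\mathcal C_1)\le2/3$.

If $p(\mathcal C_{\rm low})\ge1/6$, the level of $\bar z$ is at most $\frac16\cdot3+\frac56\cdot46<40$.

Otherwise, let $\Pi$ be the sum of $p_jp_{j'}$ over ordered pairs with $|\vartheta_j-\vartheta_{j'}|\ge0.4$. Each edge in $\mathcal C_1$ forms such a pair with every edge of $\mathcal C_0\cup\mathcal C_2$, which has weight at least $1/6$. Each edge in $\mathcal C_2$ forms such a pair with every edge of $S$, which has weight at least $\rho_0/(3\rho)$. Therefore
$$\Pi\ge p(\mathcal C_1\cup\mathcal C_2)\,\frac{\rho_0}{6\rho}.$$
The identity
$$\bar r^2-\|\bar z\|^2=\sum_{j,j'}p_jp_{j'}r_jr_{j'}\big(1-\cos(\vartheta_j-\vartheta_{j'})\big)$$
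gives $\bar r-\|\bar z\|\ge\rho\Pi(1-\cos0.4)/36\ge\rho\Pi/500$. Hence, for $\rho_0\ge18000D$,
$$\|\bar z\|\le\rho+40D+p(\mathcal C_1\cup\mathcal C_2)\Big(6D-\frac{\rho_0}{3000}\Big)\le\rho+40D .\qquad∎$$

### 4.4 Comparison with All Policies

*Proof of Theorem 3.* **Part 1.** We show that every admissible model has $\|\nabla F\|\ge1/\rho$, that is, $\|\nabla f\|\ge2\epsilon$.

If the gate of the leading cell is not open, its predecessor has speed at least $1/50$. Suppose the gate is open.

- In a spiral zone, either $B\ge1/2$ and the tangential speed is at least $m/(2r)\ge1/\rho$, or the radial speed is at least $1/4$.
- Elsewhere the speed is $u_1\ge1/\rho$, unless we are in A and $\|y\|>1$. In that case $\|\nabla_yF\|=\mu\|y\|\ge1$.

By Lemma 4, the cloud model stays admissible until the last cell is finished. The leading index grows by at most one per round, and each new leading cell starts at level at most $40$.

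**Part 2.** Suppose $\Gamma>c_1/2$, and use instance B. The models $w(0),\dots,w(n-1)$ are admissible. Since $\rho^2=\rho_0^2\Lambda$, this proves the theorem when $n\ge1$. If $n=0$, then for small $c$ the claim concerns only $w(0)$. The loss $\frac L2\|w\|^2$ with gap $\Delta$ then suffices.

**Part 3.** Suppose $\Gamma\le c_1/2$, and let $S=\{j:T_j\le c_1\}$. Then $1-p(S)\le\Gamma/c_1\le1/2$, so instance A is available. It has $n\ge1$ when $C$ is large.

Let the leading cell have level at most $41$, and put $r_*=\max\{r,\rho+40D\}$. By (9) and Lemma 3, this cell ends the round with radius at most $r_*+C_1T_j$ on each edge $j\in S$. On the other edges its radius is at most $r_*+6D$. One round therefore increases $r_*$ by at most $C_2\Gamma$, where $C_2=C_1+6D/c_1$.

Each cell thus leads in more than $D/(C_2\Gamma)$ consecutive cloud models. So $w(k)$ is admissible for all $k\le nD/(C_2\Gamma)$. Since $n=\Omega(L\Delta/\epsilon^2)$ and $\Lambda\ge1$, the theorem follows. ∎

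### 4.5 Impact of the Energy Budget

We now remove the caps, let the policy choose any fixed $\eta\le1/L$, and limit the total computation. Put $M_{\rm eff}=1/\sum_jp_j^2\le M$.

**Corollary 1.** *Fix $\kappa\ge81$. Let $\sigma^2\ge N\epsilon^2$, $\max_jp_j\le2/3$ and $L\Delta\ge C\epsilon^2$. Among successful policies that use at most $E=\kappa L\Delta\sigma^2/\epsilon^4$ stochastic gradients, the least number of cloud rounds is*
$$\Theta_\kappa\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{M_{\rm eff},\frac{\sigma^2}{N\epsilon^2}\Big\}\Big).$$

*Proof.* **Part 1.** Run *Tempo* with $h=N\epsilon^2/(9\sigma^2)$. Then $T_j=h+\ln(1+9p_j)$, so $\Gamma\ge\max\{h,1/M_{\rm eff}\}$. Theorem 2 gives the upper bound within the budget.

**Part 2.** We first show that success forces
$$\frac{N\epsilon^2}{8\kappa\sigma^2}\le h\le\frac{8N\epsilon^2}{\sigma^2}.\tag{10}$$
For the left inequality, take a noiseless loss on $\mathbb R$ with $w(0)=0$. Let its derivative be $-2\epsilon$ up to $\Delta/(4\epsilon)$, then rise with slope $L$ to zero and stay there. Its gap is at most $\Delta$. The cloud model travels at most $2\epsilon\eta E/N$ in total, and it must pass $\Delta/(4\epsilon)$.

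For the right inequality, take $f=\frac L2\|w\|^2$ with gap $\Delta$. Use coordinate noise of norm $\sigma$ orthogonal to $w(0)$, and work on the event that all its coordinates are distinct. Let $\bar q=\sum_jp_j(1-h)^{\tau_j}$. Then
$$\|w(k+1)\|^2-\bar q^2\|w(k)\|^2=\frac{\eta^2\sigma^2}N\sum_jp_j\frac{1-(1-h)^{2\tau_j}}{1-(1-h)^2}\ge(1-\bar q^2)\frac{\eta^2\sigma^2}{4hN}.$$
By induction, $\|\nabla f(w(k))\|^2\ge\min\{2L\Delta,\,h\sigma^2/(4N)\}$ for all $k$, with probability at least $1/2$. This proves (10).

Apply Theorem 3 with $a_j=\lceil E\rceil$. By (10), $T_j\le h+8\kappa p_j$. Hence $\Lambda\le1+8\kappa$ and $\Gamma\le8N\epsilon^2/\sigma^2+8\kappa/M_{\rm eff}$. ∎

### 4.6 Impact of Edge-Specific Frequencies

The gain over (1) cannot be obtained with a common number of steps, even if that number is chosen adaptively.

**Corollary 2.** *In Corollary 1, let one edge hold $N/10$ devices and every other edge hold one. Let $\sigma^2\ge N^2\epsilon^2$, with $N$ large in terms of $\kappa$. Tempo needs $O(L\Delta/\epsilon^2)$ rounds. Every successful policy within the budget that has $\tau_1=\dots=\tau_M$ in each round needs $\Omega_\kappa(ML\Delta/\epsilon^2)$ rounds.*

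*Proof.* The first claim holds because $M_{\rm eff}\le100$. By (10), the single-device edges have $T_j\le T:=8(1+\kappa)/N\le c_1$. Use instance A with these edges as $S$. Consider the leading cell in a round of duration $t$.

If it starts at level at most $39$, its cloud level afterwards is at most $0.9(39+1/D)+0.1\cdot46\le40$.

Suppose it starts at a level in $[39,41]$. By (9) and Lemma 3, its radius grows by at most $2C_1T-\min\{t,D\}$ on the edges of $S$. On the large edge it grows by at most $7\min\{t,D\}$. Its cloud radius therefore grows by at most $2C_1T$.

So $r_*$ gains at most $2C_1T$ per round, and the proof of Theorem 3 gives $\Omega(n/T)$ rounds. ∎

## 5 Related Works

**Upper bounds.** Liu et al. [3], Wang et al. [4] and Qi et al. [5] are the closest works. The bound of [3] depends on the topology only through $M$ and $N$. Corollary 1 shows that the cluster sizes matter once frequencies may differ. Castiglia et al. [14] allow workers of different speeds, and Wang et al. [8] analyze unequal local steps in a single layer. Luo et al. [15] obtain longer rounds under weak convexity, which we do not assume.

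**Choice of frequencies.** Qin et al. [16] optimize an upper bound over time-varying numbers of local steps. Mehboob et al. [17] adapt per-cluster frequencies to save energy. Theorem 3 bounds what any such choice can achieve in the worst case under the update rule of Section 2.1.

**Lower bounds.** Woodworth et al. [13] and Glasgow et al. [9] prove convex lower bounds for Local SGD by turning noise into a bias. Our coupling term builds on that idea. Patel et al. [18] sharpen the convex theory under second-order heterogeneity. Qin et al. [19] show that long rounds can fail on heterogeneous non-convex losses. Fradin et al. [6] note the absence of a non-convex lower bound for canonical Local SGD, and they obtain faster methods by changing the aggregation rule. We know of no earlier lower bound that covers all frequency policies in non-convex HFL.

## 6 Conclusion

We have determined the leading term of the cloud-round complexity of HFL over all frequency policies, and shown that an explicit scheme attains it. Under an order-optimal sample budget the bounds match up to constants, and the relevant number of edges is $1/\sum_jp_j^2$.

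We do not know whether the additive term in (5) is needed when $\Lambda\ge32$. Without it, basic *Tempo* is within a factor $O(\Lambda)$ of optimal, and $\Lambda$ is at most logarithmic in $N\epsilon^2/(h\sigma^2)$. The lower bound is high-dimensional and excludes an edge of weight above $2/3$. Like the analysis in [5], our results concern cloud models, a fixed learning rate, fixed averaging weights and gradients that are unbiased for the global loss. Learned policies may still help on particular tasks.
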